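# The Complexity of Mirror Descent for Nonconvex Objectives on the ℓ₁ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonconvex mirror descent are usually stated for the generalised gradient map. This quantity depends on the distance-generating function and can be of order $1/d$ far from any stationary point. We determine how long mirror descent takes to become stationary in a sense that depends only on the problem. For the entropy-like function of Shao, Sivrikaya and Albayrak, with exact gradients on the unit $\ell_1$ ball and $d\ge\epsilon^{-3}$, the worst-case number of iterations is $\Theta(\epsilon^{-4}\ln^2d)$. No other function improves the exponent: in dimension polynomial in $1/\epsilon$, every distance-generating function needs $\epsilon^{-4}/\mathrm{polylog}(1/\epsilon)$ iterations for all stepsizes in the usual range. Steepest descent needs only $O(\epsilon^{-2})$.

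## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathcal K}\{f(x):=l(x)+r(x)\},$$
where $l$ is $L$-smooth and possibly nonconvex, $r$ is convex, and $\mathcal K\subseteq\mathbb R^d$ is closed and convex. Stochastic composite mirror descent (SCMD) starts from an arbitrary $x_1\in\mathcal K$ and iterates
$$x_{t+1}=\arg\min_{x\in\mathcal K}\ \langle d_t,x\rangle+r(x)+\eta_t\mathcal B_\phi(x,x_t).\tag{1}$$
Here $d_t$ estimates $\nabla l(x_t)$, and $\mathcal B_\phi$ is the Bregman divergence of a distance-generating function $\phi$. We call $\eta_t$ the stepsize, although larger values give shorter steps.

Shao, Sivrikaya and Albayrak [13] run (1) with the entropy-like function
$$\psi(x)=\sum_{i=1}^d\Big(\big(|x^{(i)}|+\tfrac1d\big)\ln\big(d|x^{(i)}|+1\big)-|x^{(i)}|\Big)$$
and obtain complexities that are logarithmic in $d$. They measure progress by the generalised gradient map, which equals $\eta_t(x_t-x_{t+1})$ when $d_t=\nabla l(x_t)$. With exact gradients, its $\ell_1$ norm falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations.

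A small gradient map may only mean that the algorithm moves slowly. For $l(x)=x^{(1)}$ on the unit $\ell_1$ ball, with $r=0$ and stepsize $1$, its norm at the origin is $(e-1)/d$. We therefore use
$$\mathcal S(x)^2=2L\max_{y\in\mathcal K}\Big\{\langle\nabla l(x),x-y\rangle+r(x)-r(y)-\tfrac L2\|y-x\|^2\Big\},$$
which does not involve $\phi$. Its Euclidean version appears in [11]. We call $x$ *$\epsilon$-stationary* if $\mathcal S(x)\le\epsilon$.

Without constraints and regulariser, $\mathcal S(x)=\|\nabla l(x)\|_*$. If $\mathcal K$ lies in a ball of radius $D$, the Frank–Wolfe gap is at most $\max\{2D\mathcal S,\mathcal S^2/L\}$. Steepest descent moves to the maximiser above and decreases $f$ by at least $\mathcal S^2/(2L)$, so it needs $O(\epsilon^{-2})$ iterations.

Does the logarithmic dependence on $d$ in [13] survive under this criterion, and could another distance-generating function do better? Our contributions are the following.

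- With exact gradients, SCMD with $\psi$ finds an $\epsilon$-stationary point in $O(\epsilon^{-4}\ln^2d)$ iterations. The analysis covers composite objectives, the adaptive stepsizes of [13], and their zeroth-order estimator.
- This bound is attained for $d\ge\epsilon^{-3}$, including the factor $\ln^2d$.
- Every distance-generating function on the $\ell_1$ ball needs $\epsilon^{-4}/\mathrm{polylog}(1/\epsilon)$ iterations once $d\ge\mathrm{poly}(1/\epsilon)$. We assume no symmetry, separability or upper bound on its curvature. In polynomial dimension, $\psi$ is therefore optimal up to logarithms.

Section 2 discusses earlier work. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

The analysis of nonconvex SCMD through the gradient map goes back to Ghadimi, Lan and Zhang [8]. Stronger Bregman criteria are studied in [7, 19], but they also depend on $\phi$.

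Zhang [18] quantifies the mismatch between such criteria and the size of a subgradient, and obtains tight rates for polynomial kernels on $\mathbb R^d$. The conversions in [18, 19] pay for the largest curvature of $\phi$. For $\psi$ this equals $d$, and ill-conditioning is unavoidable in the $\ell_1$ geometry [15]. Our upper bound instead pays for the range of $\nabla\phi$, which is logarithmic for $\psi$ and for the related hypentropy [9].

Chen, Li and So [4] show that Bregman methods can stall near nonstationary boundary points when $\nabla\phi$ is unbounded. Anagnostides et al. [1] prove exponential lower bounds for multiplicative weights and follow-the-regularised-leader in potential games. Neither result applies to (1) with $\psi$.

For online convex learning, a suitable mirror map is always nearly optimal [14]. Our results show that, on nonconvex problems in the $\ell_1$ ball, the best mirror map is quadratically slower than steepest descent and the Frank–Wolfe method [12].

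We borrow several ideas. Prescribing the iterates and then interpolating an objective is a technique of [3, 5]. Winding valleys appear in [16], and descent along a fractal curve goes back to Whitney [17]. Lemma A.1 uses the classical maximal-determinant argument behind Auerbach bases, and Lemma A.2 is an energy-increment argument.

## 3 Stationarity of Stochastic Composite Mirror Descent

### 3.1 General Distance-Generating Functions

In this subsection the norm is arbitrary. We write $\sigma_t=\|d_t-\nabla l(x_t)\|_*$.

**Assumption 1.** The gradient of $l$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, the function $r$ is convex and continuous on $\mathcal K$, and $f(x_1)-\inf_{\mathcal K}f\le\Delta$.

**Assumption 2.** The function $\phi$ is differentiable and $1$-strongly convex on $\mathcal K$, and $\|\nabla\phi(x)-\nabla\phi(y)\|_*\le\Omega$ for all $x,y\in\mathcal K$.

**Proposition 3.1.** *Suppose that Assumptions 1 and 2 hold and $0<\eta_t\le\bar\eta$. Put $W=\lceil4\bar\eta\Omega/\epsilon\rceil$. For any sequence $\{d_t\}$, the number of $t\le T$ with $\mathcal S(x_t)>\epsilon$ is at most*
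$$W+\frac{400W^2}{\epsilon^2}\Big(L\Delta+2L^2\sum_{t=1}^T\|x_{t+1}-x_t\|^2+\sum_{t=1}^T\sigma_t^2\Big).$$

**Theorem 3.1.** *If in addition $\eta_t\ge2L$, and $\tau$ is drawn independently and uniformly from $\{1,\dots,T\}$, then*
$$\mathbb P\big(\mathcal S(x_\tau)>\epsilon\big)\le\frac WT+\frac{400W^2}{\epsilon^2T}\Big(3L\Delta+2\sum_{t=1}^T\mathbb E[\sigma_t^2]\Big).$$

*Sketch of the proof.* If the iterates barely move for $W$ steps, the algorithm sees an almost constant gradient. The usual regret inequality then shows that the first of these iterates is $\epsilon$-stationary. Moving a distance of order $\epsilon/L$ within $W$ steps, however, costs a decrease of order $\epsilon^2/(LW)$.

### 3.2 The Entropy-Like Function

Let $\mathcal K$ lie in the $\ell_1$ ball of radius $D$. By the Cauchy–Schwarz inequality, as in [13],
$$\langle\nabla^2\psi(x)u,u\rangle\ge\frac{\|u\|_1^2}{\|x\|_1+1}.\tag{2}$$
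Hence $(D+1)\psi$ satisfies Assumption 2 with $\Omega=2(D+1)\ln(1+dD)$.

**Corollary 3.1.** *Let Assumption 1 hold for $\|\cdot\|_1$, let $d\ge3$ and $\epsilon\le1$, and run (1) with $\psi$. Treat all parameters other than $d$ and $\epsilon$ as constants.*

*(a) With exact gradients and $\eta_t=2L(D+1)$, all but $O(\epsilon^{-4}\ln^2d)$ iterates are $\epsilon$-stationary.*

*(b) If $0\le f\le R$ on $\mathcal K$, the same holds for the adaptive stepsizes of [13],*
$$\eta_1=1,\qquad\eta_{t+1}^2=\eta_t^2\big(1+\lambda_t^2\|x_{t+1}-x_t\|_1^2\big),\qquad\lambda_t^{-1}=1+\max\{\|x_t\|_1,\|x_{t+1}\|_1\}.$$

*(c) Let $l=\mathbb E[l(\cdot;\xi)]$, where each $l(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth for $\|\cdot\|_2$. Use the stepsize of (a) and*
$$d_t=\frac1{m\nu}\sum_{j=1}^m\big(l(x_t+\nu u_j;\xi_j)-l(x_t;\xi_j)\big)u_j,$$
*with fresh independent samples $\xi_j$ and Rademacher vectors $u_j$. For suitable $m,\nu,T$, the point $x_\tau$ is $\epsilon$-stationary with probability at least $0.9$ after $O(\epsilon^{-8}\ln^5d)$ function evaluations.*

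## 4 Lower Bounds

In this section $\mathcal K$ is the unit $\ell_1$ ball, $r=0$, and gradients are exact. An *instance* consists of a starting point and a function $l$ that is $1$-smooth for $\|\cdot\|_1$ and satisfies $\|\nabla l\|_\infty\le1/2$ on $\mathcal K$. Thus we may take $L=D=\Delta=1$.

On our instances, the iterates under consideration satisfy $\|x_t\|_1\le1/2$. At such points $\mathcal S(x_t)=\|\nabla l(x_t)\|_\infty$, and the Frank–Wolfe gap is at least half of this. Both theorems therefore apply to the gap as well.

### 4.1 The Entropy-Like Function

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0,d_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge d_0$. Run (1) with $\psi$ and stepsizes $1\le\eta_1\le\eta_2\le\cdots$, where $\eta_t$ is a function of $x_1,\dots,x_t$. Then there is an instance with*
$$\mathcal S(x_t)>\epsilon\qquad\text{for all }t\le c\,\epsilon^{-4}\ln^2\big(1+\epsilon\sqrt d\big).$$

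For $d\ge\epsilon^{-3}$ we have $\epsilon\sqrt d\ge d^{1/6}$. Parts (a) and (b) of Corollary 3.1 are then tight up to a constant factor.

*Sketch of the proof.* Two coordinates carry a gradient of norm about $2\epsilon$. It rotates before either coordinate has grown appreciably. Smoothness permits the rotation because a few other coordinates travel slowly along a long, almost level curve.

### 4.2 Arbitrary Distance-Generating Functions

**Theorem 4.2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-C}$. Let $\phi$ be continuous and $1$-strongly convex for $\|\cdot\|_1$ on $\mathcal K$, and differentiable in its interior. Then there is an instance such that, for every sequence of stepsizes $\eta_t\ge1$,*
$$\mathcal S(x_t)>\epsilon\qquad\text{for all }t\le c\,\epsilon^{-4}\ln^{-48}(1/\epsilon).$$

One instance serves all such sequences, so adaptive and randomised stepsizes are covered. In particular, no distance-generating function gives a bound $d^{o(1)}\epsilon^{-4+\delta}$ with $\delta>0$. We have not optimised the logarithmic exponent.

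*Sketch of the proof.* We first select a constant number of directions in which $\phi$ lets the iterates move most easily. We then find many coordinates that hardly respond when their dual variables are pushed. In the selected directions we build a valley of length about $\epsilon^{-2}$ and average slope about $\epsilon^2$. Each short, shallow piece of the valley pushes its own unresponsive coordinate, which keeps the gradient large.

An irregular $\phi$ causes two difficulties. The iterates may stay too long in one piece, so we steepen the valley where $\phi$ is strongly curved. They may also drift up the walls, so we insert convex sections in which every mirror descent method loses height.

## 5 Conclusion

The logarithmic dimension dependence of entropy-like mirror descent survives under a stationarity criterion that depends only on the problem. The exponent of $1/\epsilon$ rises from two to four, and no distance-generating function avoids this.

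Our lower bounds choose the starting point together with the objective, in line with the arbitrary initialisation in [13]. They do not address a prescribed starting point or stepsizes $\eta_t$ much smaller than $L$. We also do not claim that the zeroth-order exponent in Corollary 3.1(c) is sharp.

## A Missing Proofs

We write $\delta_t=x_{t+1}-x_t$. The lower bounds use two classical theorems.

**Whitney–Glaeser extension theorem [10].** Let $Z\subset\mathbb R^k$ be closed. Suppose that $h:Z\to\mathbb R$ and $g:Z\to\mathbb R^k$ satisfy, for all $y,y'\in Z$,
$$\|g(y)-g(y')\|_2\le\mu\|y-y'\|_2,\qquad|h(y')-h(y)-\langle g(y),y'-y\rangle|\le\mu\|y-y'\|_2^2.\tag{3}$$
Then $h$ extends to a function on $\mathbb R^k$ whose gradient equals $g$ on $Z$ and is $C_k\mu$-Lipschitz, where $C_k$ depends only on $k$.

**Assouad's embedding theorem [2], for the line.** There are absolute constants $k_0,C_0\ge1$ and a map $\kappa:\mathbb R\to\mathbb R^{k_0}$ with $\kappa(0)=0$ and
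$$|s-s'|^{1/2}\le\|\kappa(s)-\kappa(s')\|_2\le C_0|s-s'|^{1/2}.$$

### A.1 Proofs of Proposition 3.1 and Theorem 3.1

The optimality condition of (1) gives, for every $y\in\mathcal K$,
$$\langle d_t,x_{t+1}-y\rangle+r(x_{t+1})-r(y)\le\eta_t\big(\mathcal B_\phi(y,x_t)-\mathcal B_\phi(y,x_{t+1})-\mathcal B_\phi(x_{t+1},x_t)\big).\tag{4}$$
Taking $y=x_t$ and using smoothness and Young's inequality yields
$$f(x_t)-f(x_{t+1})\ge(\eta_t-L)\|\delta_t\|^2-\frac{\sigma_t^2}{2L}.\tag{5}$$
Define $e_t=f(x_t)-f(x_{t+1})+2L\|\delta_t\|^2+\sigma_t^2/L$. It dominates both $f(x_t)-f(x_{t+1})$ and $L\|\delta_t\|^2+\sigma_t^2/(2L)$. We claim that
$$\mathcal S(x_s)>\epsilon\quad\Longrightarrow\quad\sum_{t=s}^{s+W-1}e_t>\frac{\epsilon^2}{400LW}.\tag{6}$$

Let $A(y)=\langle\nabla l(x_s),x_s-y\rangle+r(x_s)-r(y)$. Some $y\in\mathcal K$ satisfies
$$A(y)>\frac{\epsilon^2}{2L}+\frac L2\|y-x_s\|^2\ge\epsilon\|y-x_s\|.$$
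The function $A$ is concave and vanishes at $x_s$. Moving $y$ towards $x_s$ if necessary, we obtain $\|y-x_s\|\le\epsilon/L$ and $A(y)>\epsilon^2/(2L)$.

Suppose that the conclusion of (6) fails. By Cauchy–Schwarz, $x_s,\dots,x_{s+W}$ lie within $\epsilon/(20L)$ of $x_s$. For $s\le t<s+W$ we have $\sigma_t\le\epsilon/14$, and hence $\|d_t-\nabla l(x_s)\|_*\le\epsilon/8$. Moreover,
$$A(x_{t+1})\le f(x_s)-f(x_{t+1})+\tfrac L2\|x_{t+1}-x_s\|^2\le\frac{3\epsilon^2}{800L}.$$
The left side of (4) therefore equals
$$A(y)-A(x_{t+1})+\langle d_t-\nabla l(x_s),x_{t+1}-y\rangle>\frac{\epsilon^2}L\Big(\frac12-\frac3{800}-\frac{21}{160}\Big)>\frac{\epsilon^2}{4L}.$$
Over the $W$ steps, $\mathcal B_\phi(y,x_t)$ decreases by more than $W\epsilon^2/(4L\bar\eta)\ge\Omega\epsilon/L$. This contradicts $\mathcal B_\phi(y,x_s)\le\Omega\|y-x_s\|$ and proves (6).

Now sum (6) over the nonstationary indices $s\le T-W+1$. Each $e_t$ is counted at most $W$ times, which gives the proposition. If $\eta_t\ge2L$, then (5) gives $L^2\sum_t\|\delta_t\|^2\le L\Delta+\frac12\sum_t\sigma_t^2$. Substituting this and taking expectations proves the theorem. ∎

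### A.2 Proof of Corollary 3.1

We apply the preceding results to $(D+1)\psi$ with stepsizes $\eta_t/(D+1)$.

(a) Here $W=O(\epsilon^{-1}\ln d)$, and the claim follows directly.

(b) Since $\lambda_t\|\delta_t\|_1\le2$, we have $\eta_{t+1}\le\sqrt5\,\eta_t$. Once $\eta_t\ge L(D+1)$, inequalities (2) and (4) give
$$f(x_t)-f(x_{t+1})\ge\tfrac12\eta_t\lambda_t\|\delta_t\|_1^2\ge\eta_{t+1}-\eta_t.$$
Thus $\eta_t\le\eta_*:=1+\sqrt5L(D+1)+R$ for all $t$. The recursion also gives $\sum_t\|\delta_t\|_1^2\le(D+1)^2\eta_*^2$. Proposition 3.1 now applies.

(c) Each of the $m$ averaged vectors is within $L\nu d/2$ of $\langle\nabla l(x_t;\xi_j),u_j\rangle u_j$ in the maximum norm. Given $x_t$, the latter vector has mean $\nabla l(x_t)$ and expected squared maximum norm at most $G^2$. Nemirovski's inequality [6] states that
$$\mathbb E\Big\|\sum_jX_j\Big\|_\infty^2\le2e\ln d\sum_j\mathbb E\|X_j\|_\infty^2$$
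for independent centred vectors in $\mathbb R^d$, $d\ge3$. Consequently,
$$\mathbb E[\sigma_t^2]\le\frac{16eG^2\ln d}m+\frac{L^2\nu^2d^2}2.$$
Apply Theorem 3.1 with $T$ of order $W^2/\epsilon^2$, $m$ of order $W^2\ln d/\epsilon^2$, and $\nu$ sufficiently small. ∎

### A.3 Proof of Theorem 4.1

Let $\vartheta$ be a small absolute constant, fixed at the end. Constants in $O(\cdot)$ do not depend on it. Assume $\epsilon\le\vartheta^3$ and $d\ge\max\{9,k_0+4\}$, and put
$$A=\ln(1+\epsilon\sqrt d),\qquad p=\lceil\vartheta/\epsilon\rceil,\qquad v=\frac{2\epsilon}{Ap},\qquad T=\lfloor\vartheta^2/v^2\rfloor.$$
Then $A\ge2\epsilon$, $p\epsilon\le2\vartheta$, $v\le1/p\le\vartheta^2$, and $T\ge\vartheta^4A^2/(8\epsilon^4)$.

**The curve.** Convolving $\kappa$ with a fixed narrow mollifier gives a map $\tilde\kappa$ with bounded first and second derivatives and $\|\tilde\kappa-\kappa\|_2\le1/4$. With $b=1/(8(k_0+2))$, define for $0\le s\le\vartheta^2/v$
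$$y(s)=b\mathbf 1+\Big(\tfrac b2\cos s,\ \tfrac b2\sin s,\ \sqrt{v/\vartheta}\,\tilde\kappa(s)\Big).$$
For small $\vartheta$, all coordinates of $y(s)$ lie in $[b/2,3b/2]$.

Let $z(s)\in\mathbb R^2$ be the coordinatewise image of $A(\cos ps,\sin ps)$ under the inverse mirror map $\theta\mapsto\operatorname{sgn}(\theta)(e^{|\theta|}-1)/d$. Put $X(s)=(y(s),z(s),0,\dots,0)$. Since $\|z\|_1\le2\epsilon/\sqrt d$, we have $\|X(s)\|_1\le1/2$.

The inequality $(1+u)\ln^2(1+u)\le u^2$ gives $A^2e^A\le\epsilon^2d$. Hence $\|\dot z\|_2\le Ape^A/d\le p\epsilon^2/A$, and therefore
$$\|\dot X\|_2=O(1),\qquad\epsilon\|\dot z\|_2\le v.\tag{7}$$
Let $F(s)=-v\frac{d}{ds}\nabla\psi(X(s))$. Its $y$-part and the derivative of that part are $O(v)$. Its $z$-part is $2\pi$-periodic, has norm $2\epsilon$, and has derivative of norm at most $4\vartheta$.

**The data.** Set $s_1=0$ and $h_1=0$, and define recursively
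$$x_t=X(s_t),\qquad s_{t+1}=s_t+v/\eta_t,$$
$$g_t=\eta_t\big(\nabla\psi(x_t)-\nabla\psi(x_{t+1})\big),\qquad h_{t+1}=h_t+\langle g_t,\delta_t\rangle.$$
The vector $g_t$ is the mean of $F$ over $[s_t,s_{t+1}]$. On this interval the $z$-part of $F$ turns by an angle of at most $pv\le1$. Thus
$$\|g_t\|_\infty\ge\frac{2\epsilon}{\sqrt2}\cdot\frac{\sin(1/2)}{1/2}>\epsilon.$$

**Interpolation.** We verify (3) for $(x_t,h_t,g_t)_{t\le T}$ with $\mu=O(\vartheta)$. For $t<t'$ write $u=s_{t'}-s_t$ and $\varrho=\|x_{t'}-x_t\|_2$.

Suppose first that $u\le\pi$. The first two coordinates give $u=O(\varrho)$. The increments of $s_t$ are nonincreasing, so $s_{t'+1}-s_t\le2u$. Hence $\|g_i-g_j\|_2=O(\vartheta u)$ for $t\le i,j\le t'$. For $j\in\{t,t'\}$, (7) then gives
$$h_{t'}-h_t-\langle g_j,x_{t'}-x_t\rangle=\sum_{i=t}^{t'-1}\langle g_i-g_j,\delta_i\rangle=O(\vartheta u^2).$$

Suppose now that $u>\pi$. The coordinates containing $\tilde\kappa$ give $\varrho^2\ge vu/(4\vartheta)$, and in particular $v=O(\vartheta\varrho)$. The first two coordinates show that $u$ is within $O(\varrho)$ of a multiple of $2\pi$. Since $g_j=F(s_j)+O(v)$, periodicity yields
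$$\|g_t-g_{t'}\|_2=O(v+\vartheta\varrho)=O(\vartheta\varrho).$$
By (7), both $h_{t'}-h_t$ and $\langle g_j,x_{t'}-x_t\rangle$ are $O(vu+v\varrho)=O(\vartheta\varrho^2)$.

The extension theorem gives a function $l$ of the first $k_0+4$ coordinates with $\nabla l(x_t)=g_t$. Its gradient is $O(\vartheta)$-Lipschitz for $\|\cdot\|_2$, and has norm $O(\vartheta)$ on $\mathcal K$. For small $\vartheta$, the pair $(x_1,l)$ is an instance. Finally, $\nabla\psi(x_{t+1})=\nabla\psi(x_t)-\nabla l(x_t)/\eta_t$ and $x_{t+1}\in\mathcal K$, so the $x_t$ are the iterates of (1). ∎

### A.4 Proof of Theorem 4.2

Put $k_1=\lceil16C_0^2\rceil+3$ and $k=k_0+k_1+1$. All constants below are absolute. For a sufficiently large integer $n$, let
$$\Lambda=\lceil\ln n\rceil,\quad\rho=\Lambda^4,\quad H=\Lambda^5,\quad L_0=\Lambda^{11},\quad M=192(k+1)^5n,\quad Y=[0,4n]^k.$$
Until the final rescaling, $\mathcal K$ is the $\ell_1$ ball of radius $M$, the dimension is at least $n^{k+8}$, and $\eta_t\ge L_0$. After subtracting an affine function, $\phi(0)=0$ and $\phi(x)\ge\|x\|_1^2/2$.

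#### Choice of directions

**Lemma A.1.** *There are $\lambda\ge M$ and linear maps $\mathsf A:\mathbb R^d\to\mathbb R^k$ and $\mathsf Q:\mathbb R^k\to\mathbb R^d$ with $\mathsf{AQ}=I$, $\|\mathsf Ax\|_2\le\|x\|_1$ and $\|\mathsf Qe_j\|_1=O(1)$, such that for every $y\in Y$:*

*(a) $\mathsf Qy\in\mathcal K$ and $\phi(\mathsf Qy)\le\lambda$;*

*(b) every $x\in\mathcal K$ with $\mathsf Ax=y$ and $\phi(x)\le3\lambda$ satisfies $\|x\|_1\le M/2$.*

*Proof.* Let $\mathcal K_\lambda=\{x\in\mathcal K:\phi(x)\le\lambda\}$. For $m\le k+1$ put
$$V_m=\max\big\{|\det(\langle u_i,p_j\rangle)_{i,j\le m}|:\ \|u_i\|_\infty\le1,\ p_j\in\mathcal K_\lambda\big\},\qquad D_m=V_m/V_{m-1},$$
with $V_0=1$. These numbers are positive. They are continuous in $\lambda$, because $\mathcal K_\lambda\subseteq\mathcal K_{\lambda'}\subseteq(\lambda'/\lambda)\mathcal K_\lambda$ for $\lambda'\ge\lambda$.

For a maximising system of size $m$, define linear functionals $\alpha_j$ by requiring that all $u_i$ annihilate $x-\sum_j\alpha_j(x)p_j$. Cramer's rule and cofactor expansion give the first inequality below. Bordering the determinant by one row and one column gives the second:
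$$|\alpha_j(x)|\le\frac{m\|x\|_1}{D_m}\quad(x\in\mathbb R^d),\qquad\Big\|x-\sum_j\alpha_j(x)p_j\Big\|_1\le D_{m+1}\quad(x\in\mathcal K_\lambda).\tag{8}$$

Take a combination $x$ of the points of a maximising system of size $k+1$, with coefficients of $\ell_1$ norm one, that is annihilated by the functionals of a maximising system of size $k-1$. The second inequality in (8) and linearity give $\|x\|_1\le D_k$. Some coefficient has modulus at least $1/(k+1)$, so the first inequality gives $D_{k+1}\le(k+1)^2D_k$.

Cofactor expansion gives $D_{k+1}\le(k+1)\sqrt{2\lambda}$. When $\mathcal K_\lambda=\mathcal K$, (8) gives $D_{k+1}\ge M$. We may therefore fix $\lambda$ with $D_{k+1}=M/12$, and then $\lambda\ge M$ for large $n$.

Using the system of size $k$, set $\mathsf A=16kn\,(\alpha_j)_{j\le k}$ and $\mathsf Qe_j=p_j/(16kn)$. The norm bounds follow from (8) and the choice of $M$. For $y\in Y$ we have $\mathsf Qy\in\frac14\mathcal K_\lambda$, which proves (a). In (b) we have $x/3\in\mathcal K_\lambda$, so $\|x\|_1\le\|\mathsf Qy\|_1+3D_{k+1}\le M/2$. ∎

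Put $\bar\phi=(M/\lambda)\phi$. For $y\in Y$ and $\|\theta\|_\infty\le1$, define
$$\Phi(y,\theta)=\min\{\bar\phi(x)-\langle\theta,x\rangle:\ x\in\mathcal K,\ \mathsf Ax=y\}.$$
This function is convex in $y$, is concave and continuous in $\theta$, and takes values in $[-M,2M]$. The minimiser satisfies $\phi(x)\le3\lambda$, and hence $\|x\|_1\le M/2$.

#### Unresponsive coordinates

**Lemma A.2.** *There are a set $J$ of $n^3$ coordinates and a vector $\theta_0$, vanishing on $J$, with $\|\theta_0\|_\infty\le1$ and $\sum_j\|(\mathsf Qe_j)^{(J)}\|_1\le1/n$, such that*
$$|\Phi(q,\theta_0+b)-\Phi(q,\theta_0)|\le1/n$$
*for all $q\in Y\cap\mathbb Z^k$ and all $b$ supported on $J$ with $\|b\|_\infty\le1$.*

*Proof.* Choose $n^{k+5}$ disjoint sets $J_1,J_2,\dots$ of size $n^3$. The functions $F_q=2M-\Phi(q,\cdot)$ are convex with values in $[0,3M]$. Let $U_i$ be the maximum of $\sum_qF_q(\theta)^2$ over vectors with $\|\theta\|_\infty\le1$ supported on $J_1\cup\dots\cup J_i$.

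The sequence $U_i$ is nondecreasing and bounded by $O(n^{k+2})$. Thus $U_i-U_{i-1}\le1/(2n^2)$ for all but $O(n^{k+4})$ indices. The condition on $\mathsf Q$ fails for only $O(n)$ sets $J_i$. Pick an index satisfying both conditions, put $J=J_i$, and let $\theta_0$ attain $U_{i-1}$.

Write $a_q^\pm=F_q(\theta_0\pm b)-F_q(\theta_0)$. Convexity gives $a_q^++a_q^-\ge0$. Hence
$$\sum_q(a_q^+)^2\le\sum_q\big(F_q(\theta_0+b)^2+F_q(\theta_0-b)^2-2F_q(\theta_0)^2\big)\le2(U_i-U_{i-1})\le n^{-2}.\qquad∎$$

Call an interior point $x$ of $\mathcal K$ *regular*, with multipliers $(b,\pi)$, if $y=\mathsf Ax\in Y$ and
$$\nabla\bar\phi(x)=\theta_0+b+\mathsf A^\top\pi,\qquad\operatorname{supp}b\subseteq J,\qquad\|b\|_\infty\le\tfrac12.$$
By convexity, $x$ then attains $\Phi(y,\theta_0+b)$, and $\pi$ is a subgradient of $\Phi(\cdot,\theta_0+b)$ at $y$. In particular, $\|x\|_1\le M/2$.

Let $\Phi_0=\Phi(\cdot,\theta_0)$. For a lattice point $q\in[n/2,7n/2]^k$, put
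$$\nu_q=\frac1n+\sum_{j=1}^k\big(\Phi_0(q+5ke_j)+\Phi_0(q-5ke_j)-2\Phi_0(q)\big),$$
and fix a subgradient $\pi^q$ of $\Phi_0$ at $q$.

**Lemma A.3.** *If $x$ is regular and $\|\mathsf Ax-q\|_2\le4$, then $\|\pi-\pi^q\|_2\le4\nu_q$ and $\|x^{(J)}\|_1\le8\nu_q$.*

*Proof.* For $b'$ supported on $J$ with $\|b'\|_\infty\le1$, let
$$\Psi_{b'}(y)=\Phi(y,\theta_0+b')-\Phi_0(q)-\langle\pi^q,y-q\rangle.$$
Since $\Psi_0\ge0$, Lemma A.2 gives $\Psi_{b'}(q\pm5ke_j)\le\nu_q$ and $\Psi_{b'}(q)\ge-\nu_q$. By convexity and reflection in $q$, we have $-3\nu_q\le\Psi_{b'}\le\nu_q$ on the ball of radius $5$ about $q$.

At $y=\mathsf Ax$, this bounds the subgradient $\pi-\pi^q$ of $\Psi_b$ by $4\nu_q$. For the second claim, take $b'=b+\frac12\operatorname{sgn}x^{(J)}$ and use $\Psi_{b'}(y)\le\Psi_b(y)-\frac12\|x^{(J)}\|_1$. ∎

#### The curve

Let $N=\lfloor(n/(32C_0H))^2\rfloor$. For $1\le i\le N$, let $\zeta_i\in\mathbb Z^{k-1}$ be a lattice point nearest to $8H(\kappa(i),e_{1+(i\bmod k_1)})$. Then $\|\zeta_i\|_\infty\le n/2$.

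Choose a translation $v$ uniformly from $\{n+1,\dots,2n\}^k$. The convex function $\Phi_0$ has oscillation $O(n)$ on $Y$, so it is $O(1)$-Lipschitz on $[n/4,15n/4]^k$. Each second difference in $\nu$ telescopes when summed over the corresponding coordinate of $v$. Therefore $\mathbb E\,\nu_{v+(\zeta_i,z)}=O(1/n)$ for integers $0\le z\le n+8H$.

By Markov's inequality, we can fix $v$ so that at least half of the indices $i$ satisfy
$$\sum_{z=0}^{n+8H}\nu_{v+(\zeta_i,z)}\le C_1\tag{9}$$
for an absolute constant $C_1$. Call these indices *good*.

Put $z_i=n\chi_i+8H(i\bmod2)$ for $i\ge0$, where $\chi_i\in\{0,1\}$ is the parity of the number of good indices up to $i$. We form a polygonal path from two kinds of edges:

- *Lane* $i$ runs from $v+(\zeta_i,z_{i-1})$ to $v+(\zeta_i,z_i)$. Its length is $n\pm8H$ if $i$ is good, and $8H$ otherwise.
- *Link* $i$ runs from the end of lane $i$ to the start of lane $i+1$. Its length is between $7H$ and $O(H)$.

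All corners are right angles, and nonadjacent edges are at least $7H$ apart. Indeed, consecutive links are separated by their heights. Other nonadjacent edges with $|i-j|\le k_1-2$ are separated by the basis-vector coordinates of $\zeta$. For $|i-j|\ge k_1-1$, the coordinates containing $\kappa$ give distance at least
$$8H\big(\sqrt{|i-j|}-2C_0\big)-O(1)\ge3H\sqrt{|i-j|}.\tag{10}$$

Round each corner, within distance $H$ of its vertex, by a fixed smooth planar arc dilated by $H$. Call the resulting curve $\Gamma$ and parametrise it by arclength. Its length satisfies $|\Gamma|\ge Nn/3$.

Since $\rho/H\to0$, the tube of radius $2\rho$ about $\Gamma$, with its ends prolonged straight, has smooth coordinates
$$y=\Gamma(s)+w,\qquad w\perp\Gamma'(s).$$
The functions $s$ and $\|w\|_2^2$ have bounded Hessians there. Moreover, $\nabla\|w\|_2^2=2w$, and $\nabla s$ is tangent to $\Gamma$ with norm in $[1/2,2]$.

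#### The objective

A *node* is a lattice point $q=\Gamma(s_q)$ of a good lane at distance at least $4H$ from both ends of that lane. Its *cell* is the closed ball of radius $4$ about $q$. Every point lies in at most nine cells. There are at most $n^3$ nodes, so we assign distinct coordinates $j(q)\in J$ to them.

Choose smooth cutoffs with values in $[0,1]$ and bounded derivatives as follows:

- $a_0(s)$ vanishes between the first and last node of each good lane, and equals $1$ at distance at least $1$ from these intervals.
- $\beta_1$ equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$.
- $\beta$ equals $1$ on the ball of radius $3$ in $\mathbb R^k$, vanishes outside the ball of radius $4$, and satisfies $\|\nabla\beta\|_2\le2$.

The slope and depth of the valley are
$$a(s)=a_0(s)+64\sum_{\text{nodes }q}\nu_q\,\beta_1(s-s_q),\qquad P(s)=\int_0^sa.$$
By (9), $a$ and $a'$ are bounded, and $P$ increases by $O(H)$ along each edge. Hence $P(|\Gamma|)=O(NH)$.

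Let $s_i^+$ be the parameter at distance $2H$ before the end of lane $i$. We call $[s_i^+-1,s_i^+]$ the $i$-th *brake*. Choose a smooth function $\omega$ with values in $[1,3]$, with the same profile at every brake, such that:

- $\omega(s)=3-(s_i^+-s)^2$ on the $i$-th brake;
- $\omega$ is nondecreasing on $[s_i^+-2,s_i^+]$;
- $\omega=1$ outside the intervals $[s_i^+-2,s_i^++1]$.

On the tube, define
$$h(y)=-P(s)+\frac{\|w\|_2^2}{\omega(s)}.$$
Its first and second derivatives are $O(\rho^2)$. On the closed tube of radius $\rho$, conditions (3) hold for $(h,\nabla h)$ with $\mu=O(\rho^2)$. For points at distance at most $1$, this is Taylor's theorem in the larger tube. For more distant points near edges $i$ and $j$, the values differ by $O(\rho^2+H|i-j|)$, and (10) gives $|i-j|=O(\|y-y'\|_2^2)$.

Extend $h$ from this tube to $\mathbb R^k$, and set
$$l(x)=h(\mathsf Ax)+\sum_{\text{nodes }q}\beta(\mathsf Ax-q)\sin x^{(j(q))}.$$
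This function is $O(\rho^2)$-smooth for $\|\cdot\|_1$, and in particular $L_0$-smooth. Writing $y=\mathsf Ax$, its gradient is $\mathsf A^\top g+\hat g$, where
$$g=\nabla h(y)+\sum_q\sin x^{(j(q))}\,\nabla\beta(y-q),\qquad\hat g=\sum_q\beta(y-q)\cos x^{(j(q))}\,e_{j(q)}.$$

Let $\nu(y)$ be the sum of $\nu_q$ over the cells containing $y$. At a regular point, Lemma A.3 gives
$$\|g-\nabla h(y)\|_2\le16\,\nu(y).\tag{11}$$
If moreover $y$ lies in the tube over the straight part of a lane with direction $e$, and $\omega'(s)\ge0$, then
$$-\langle g,e\rangle\ge a_0(s)+48\,\nu(y).\tag{12}$$

#### The trajectory

Let $x_1$ attain $\Phi(\Gamma(H),\theta_0)$. It is interior, so the Lagrange condition makes it regular with $b_1=0$ and some $\pi_1$. Write $y_t=\mathsf Ax_t=\Gamma(s_t)+w_t$, and define
$$\gamma_t=\frac M{\lambda\eta_t}\le\frac1{L_0},\qquad\pi_{t+1}=\pi_t-\gamma_tg_t,\qquad b_{t+1}=b_t-\gamma_t\hat g_t.$$
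Let $T=\lfloor c_1n^4/\Lambda^4\rfloor$ for a small constant $c_1$. We prove by induction that, for $t\le T$,
$$x_t\text{ is regular with multipliers }(b_t,\pi_t),\qquad\|w_t\|_2\le\rho/2,\qquad1\le s_t\le|\Gamma|/2.\tag{13}$$
Assume (13) up to time $t$. All times below are at most $t+1$.

*Step 1: motion along the curve.* Comparing the objective of (1) at $x_{\tau+1}$ and $x_\tau$ gives $\|\delta_\tau\|_1=O(\rho^2/\eta_\tau)$. Thus $x_{t+1}$ is interior, $y_{t+1}$ lies in the tube, and
$$|s_{\tau+1}-s_\tau|\le\Lambda^9/\eta_\tau\le\Lambda^{-2}.\tag{14}$$
At an interior point the update reads $\nabla\phi(x_{t+1})=\nabla\phi(x_t)-\nabla l(x_t)/\eta_t$. This is the required identity for $(b_{t+1},\pi_{t+1})$.

Write $E_\tau=\|w_\tau\|_2^2/\omega(s_\tau)$ for the height above the valley floor. We have
$$l(x_\tau)-l(x_{\tau+1})\ge\tfrac{L_0}2\|\delta_\tau\|_1^2,\qquad|l(x_\tau)+P(s_\tau)-E_\tau|\le9.\tag{15}$$
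Since $l(x_1)=-H$ and $P(s)=s$ on $[0,2H]$, it follows that $s_{t+1}\ge H-9$. By Cauchy–Schwarz and the definition of $N$,
$$s_{t+1}\le H+O\big(\sqrt{TNH/L_0}\big)\le|\Gamma|/2$$
if $c_1$ is small enough.

*Step 2: crossing a brake costs height.* Suppose that $s_{t_0},\dots,s_{t_1}$ lie in one brake, that $s_{t_1}-s_{t_0}\ge1/2$, and that $E_\tau\ge E>0$ at these times. By (14), every passage from the left of a brake to its right contains such a range of times. We claim that
$$\mathcal D:=l(x_{t_0})-l(x_{t_1})\ge c_2E/\Lambda^2.\tag{16}$$

On a brake, $a=1$, no cell is present, and $(s,w)$ are affine coordinates. The function $(\omega,w)\mapsto\|w\|_2^2/\omega$ is convex, and $\omega''=-2$. For $t_0\le i\le\tau<t_1$, this gives
$$l(x_i)\ge l(x_\tau)+\langle\nabla l(x_\tau),x_i-x_\tau\rangle+\tfrac E3(s_i-s_\tau)^2.$$
Combine this with (4) for $y=x_i$, smoothness, and $\eta_\tau\ge L_0$ to obtain
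$$\tfrac E3(s_i-s_\tau)^2-\mathcal D\le\eta_\tau\big(\mathcal B_\phi(x_i,x_\tau)-\mathcal B_\phi(x_i,x_{\tau+1})\big).$$
Put $\Theta_i=\sum_{\tau=i}^{t_1-1}\eta_\tau^{-1}$. Dividing by $\eta_\tau$ and summing gives
$$\sum_{\tau=i}^{t_1-1}\eta_\tau^{-1}(s_i-s_\tau)^2\le\frac{3\mathcal D}E\,\Theta_i.$$

If $i<i'$ and $\Theta_{i'}\ge\Theta_i/2$, the triangle inequality in the weighted $\ell_2$ norm over $i'\le\tau<t_1$ yields
$$|s_i-s_{i'}|\le(1+\sqrt2)\sqrt{3\mathcal D/E}.$$
Since $\Theta_i\le n^4$, the indices with $\Theta_i>1/L_0$ form $O(\Lambda)$ consecutive dyadic classes. By (14), each step between classes moves $s$ by at most $\Lambda^{-2}$, and so do all the remaining steps together. Therefore
$$\tfrac12\le O(\Lambda)\big(\sqrt{\mathcal D/E}+\Lambda^{-2}\big),$$
which proves (16).

*Step 3: the iterates remain in the tube.* Let $T_i$ be the first time with $s_\tau>s_i^+$. If this time has occurred, put $u_i=l(x_{T_i})+P(s_i^+)$. Set $T_0=1$, $s_0^+=H$ and $u_0=0$.

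During the passage through brake $i$ just before $T_i$, monotonicity of $l(x_\tau)$ gives $E_\tau\ge u_i-1$. If $u_i>1$, then (16) implies
$$u_i\le u_{i-1}+O(H)-c_2(u_i-1)/\Lambda^2.$$
Hence $u_i\le O(H\Lambda^2)=O(\Lambda^7)$ for all $i$. For $T_{i-1}\le\tau<T_i$, (15) gives $E_\tau\le u_{i-1}+O(H)$. Consequently $\|w_{t+1}\|_2^2=O(\Lambda^7)\le\rho^2/4$.

*Step 4: little time is spent in each cell.* Fix a node $q$ whose cell has been visited by time $t$. Let $t'$ and $t''$ be the first and last such visits. Throughout the cell, $l=-P(s_q)+O(1)$. By monotonicity, the same holds at every time in $[t',t'']$. Thus (15) gives
$$E_\tau=P(s_\tau)-P(s_q)+O(1)\qquad(t'\le\tau\le t'').$$

Since $E_\tau\ge0$, the iterates cannot retreat more than $O(1)$ behind the first node of the lane during this period. They also cannot pass the brake of the lane. There we would have $E_\tau\ge H$, and (16) would decrease $l$ by $c_2\Lambda^3$, whereas only $O(1)$ is available.

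So (12) holds throughout $[t',t'']$. The quantity $\langle\pi_\tau,e\rangle$ is nondecreasing there, and it grows by at least $48\nu_q\gamma_\tau$ at each visit to the cell. By Lemma A.3, its total increase from $t'$ to $t''$ is at most $8\nu_q$. Counting the last visit separately, we obtain
$$\big|b_{t+1}^{(j(q))}\big|\le\sum_{\text{visits }\tau\le t}\gamma_\tau\le\frac16+\frac1{L_0}\le\frac12.$$
All other coordinates of $b_{t+1}$ vanish. This completes the induction for (13).

#### The gradient stays large

We show that $\max\{\|g\|_2,\|\hat g\|_\infty\}\ge c_3>0$ at every point satisfying (13).

Suppose that $y$ lies in no cell. Then
$$g=-\Big(a+\frac{\omega'\|w\|_2^2}{\omega^2}\Big)\nabla s+\frac{2w}\omega,$$
and the two terms are orthogonal. If $\|w\|_2$ exceeds a small constant, the second term is bounded below. Otherwise $s$ is more than $3$ away from every node, so $a_0(s)=1$ and the first term has norm at least $1/4$.

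Suppose that $y$ lies in a cell, so that $\omega(s)=1$. There are three cases.

- If $a_0(s)=1$ or $\nu(y)\ge1/16$, then (12) gives $\|g\|_2\ge1$.
- Otherwise, if $\|y-q\|_2\le3$ for some node $q$, Lemma A.3 gives $|x^{(j(q))}|\le1/2$. Hence $\|\hat g\|_\infty\ge\cos(1/2)$.
- In the remaining case, $a_0(s)<1$ places a node within $1$ of $s$, so $\|w\|_2\ge2$. Then (11) gives $\|g\|_2\ge3$.

Pairing $\nabla l=\mathsf A^\top g+\hat g$ with the vectors $\mathsf Qe_j$, and using Lemma A.2, gives
$$\|g\|_2\le O(\|\nabla l\|_\infty)+1/n.$$
Also $\|\hat g\|_\infty\le\|\nabla l\|_\infty+\|g\|_2$. Therefore $\|\nabla l(x_t)\|_\infty\ge c_4>0$ for all $t\le T$.

#### Rescaling

Given a function $\tilde\phi$ on the unit ball as in the theorem, apply the construction to $\phi(x)=M^2\tilde\phi(x/M)$, and put
$$\tilde l(x)=\frac{l(Mx)}{L_0M^2}.$$
The iterates for $(\tilde l,\tilde\phi)$ with stepsizes $\tilde\eta_t\ge1$, started from $x_1/M$, are the points $x_t/M$ obtained with $\eta_t=L_0\tilde\eta_t$. Neither $\tilde l$ nor the starting point depends on the stepsizes.

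The smoothness constant of $\tilde l$ and its gradient norm on the unit ball are both $O(\rho^2/L_0)$, so this is an instance for large $n$. For $t\le T$ we have
$$\|x_t/M\|_1\le\frac12,\qquad\|\nabla\tilde l(x_t/M)\|_\infty\ge\frac{c_4}{L_0M}.$$
Choose the largest $n$ for which the last bound exceeds $\epsilon$. Then $n$ has order $\epsilon^{-1}\ln^{-11}(1/\epsilon)$, the condition $d\ge\epsilon^{-(k+8)}$ suffices, and $T$ has order $\epsilon^{-4}\ln^{-48}(1/\epsilon)$. ∎
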